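# Bayesian Bandits with One Unknown Parameter and Unequal Source Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many sources depend on one real parameter, and each has Fisher information bounded away from zero. Assume Cramér-type regularity, payoff curves that cross transversally at finitely many tie points, and a prior with finite variance whose density is positive and Lipschitz near those points. We prove that sampling the source with the least posterior regret per unit of information is within an additive constant of the Bayes strategy at every horizon $n$. The minimal Bayes regret is $B\log n+O(1)$, with $B$ explicit. When sources tie only in pairs, the myopic rule has this property if and only if the tying sources are equally informative.

We also treat the two-source singular normal prior with unequal variances, which Fahrenholtz (1982) left open. Its exact Bayes boundary is monotone in $n$. We find the boundary to second order as the prior information $I$ tends to infinity with $n/I^{3/2}\to\infty$.

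## 1. INTRODUCTION AND LITERATURE REVIEW

A gambler who plays one machine may learn about the others as well. In the simplest problem of this kind,

i) there are $k$ sources, whose distributions are all determined by one real number $\theta$;

ii) $\theta$ is unknown and has a prior distribution; and

iii) $n$ observations are taken one at a time, so as to maximize the expected total payoff.

Doses on a one-parameter response curve and prices on a one-parameter demand curve are examples. Every source teaches something about $\theta$, but some teach faster than others. The question is how much present payoff to give up for faster learning. Strategies are compared by their Bayes regret, the expected amount by which they fall short of a player who knows $\theta$.

Feldman (1962) showed that nothing should be given up when two sources are known up to a relabeling. The myopic rule, which maximizes the next expected payoff, is then optimal. Chen, Lin and Zhang (2022) and Kobzar and Kohn (2022) study this symmetric problem further. Fahrenholtz (1982, Chapter 3) proved that the myopic rule is optimal for normal sources with means $\theta$ and $-\theta$, a normal prior, and equal variances. He called this prior singular because it confines the mean vector to a line. His dissertation ends with the case of unequal variances unsolved.

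Unequal information is best understood for two-point priors or in continuous time. For two-point priors, Kelley (1974) determined when the myopic rule is optimal for Bernoulli sources, and Keener (1985) expressed the infinite-horizon boundary through ladder variables. In continuous time with an infinite undiscounted horizon, Bolton and Harris (2000) and Keller and Rady (2020) found that best responses are governed by the ratio of opportunity cost to the rate of learning. The rule studied below is a discrete-time counterpart of theirs, and the idea of the ratio is not new. Russo and Van Roy (2018) use a different ratio, in which the regret is squared.

For a finite horizon and a prior density, Lai (1987) obtained the exact asymptotic Bayes regret when each source has its own parameter. It is of order $(\log n)^2$. When the means are affine functions of one parameter, Mersereau, Rusmevichientong and Tsitsiklis (2009) showed that the order is $\log n$ and that the myopic rule attains this order. Lattimore and Munos (2014) give conditions for bounded regret at a fixed parameter. These results on dependent sources do not identify the optimal strategy or the leading constant.

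Chapter 2 solves the one-parameter problem up to a bounded term, under the assumptions of section 2.2. In particular, every source must be informative. For every strategy, we show that the regret equals $B\log n$, plus an explicit sum of nonnegative one-step penalties, plus a uniformly bounded remainder. The ratio rule incurs no penalties and does not use the horizon. The myopic rule can be worse by an arbitrarily large factor.

Chapter 3 concerns the exactly optimal strategy in Fahrenholtz's model. Let the sources have informations $J_1>J_2$, and let the prior be $N(\mu,1/I)$. The first source is optimal when $\mu$ exceeds a root $\mu^n(I)$. We prove that this root decreases in $n$ and bound it at every horizon. If $I\to\infty$ and $n/I^{3/2}\to\infty$, then

$$\mu^n(I)=-\frac{z}{\sqrt I}+\rho\,\frac{\sqrt{J_1}-\sqrt{J_2}}{I}+o\Big(\frac1I\Big),\qquad \rho=-\frac{\zeta(1/2)}{\sqrt{2\pi}}=0.5826\ldots$$

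Here $-z/\sqrt I$ is the boundary of the ratio rule, and $\rho$ is the constant that Chernoff (1965) found for stopping problems. Fahrenholtz (section 2.9) also proposed that the root is monotone in $n$ for independent priors. That case is not settled here.

## 2. ONE-PARAMETER BANDITS

### 2.1. Background

This chapter measures time by accumulated information. On that scale, all strategies lead to nearly the same distribution of posteriors. They differ only in what they pay for each unit of information.

Section 2.2 gives the assumptions, and section 2.3 defines the ratio rule and the information scale. Section 2.4 contains the main estimate. Section 2.5 derives the Bayes regret and examines the myopic rule. Section 2.6 gives a bound for normal sources under an arbitrary prior.

Throughout the paper, $Z$ is standard normal with density $\phi$ and distribution function $\Phi$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The positive constants $c$ and $C$ may change from line to line. In this chapter they depend on the model and the prior, but not on the strategy or the horizon.

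### 2.2. Assumptions and Notation

The parameter $\theta$ ranges over an open interval. Given $\theta$, observations are independent, and one from source $a$ has a positive density $f_a(y\mid\theta)$ with respect to a fixed measure. Put $\ell_a=\log f_a$, and let primes denote derivatives in $\theta$. Sampling source $a$ has expected payoff $m_a(\theta)$ and regret
$$r_a(\theta)=\max_b m_b(\theta)-m_a(\theta).$$

Assume that

i) $\ell_a$ has three continuous derivatives, $E_\theta\ell_a'=0$, and $E_\theta(\ell_a')^2=-E_\theta\ell_a''=J_a(\theta)$, where $J_a$ is Lipschitz and $0<\underline J\le J_a\le\overline J<\infty$;

ii) some statistic $T_a(y)$ has a mean $e_a(\theta)$ with $|e_a(\theta)-e_a(\tilde\theta)|\ge c|\theta-\tilde\theta|$;

iii) for some $\delta>0$, each absolute $P_\theta$-moment of the four variables
$$\ell_a'(y\mid\theta),\qquad \ell_a''(y\mid\theta),\qquad \sup_{|\tilde\theta-\theta|\le\delta}|\ell_a'''(y\mid\tilde\theta)|,\qquad T_a(y)-e_a(\theta)$$
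is bounded in $\theta$;

iv) each $m_a$ is Lipschitz and twice continuously differentiable, the best source is unique except at finitely many tie points $\theta_j$, and the sources in the set $A_j$ of best sources at $\theta_j$ have distinct slopes $m_a'(\theta_j)$; and

v) the prior has finite variance and a density $\pi$ that is positive and Lipschitz near each tie point.

These assumptions hold for normal sources whose means are distinct nonconstant affine functions of $\theta$, with the means as payoffs, arbitrary known variances, and a normal prior. Assumptions i)–iii) also hold for Bernoulli sources on a bounded interval, provided that on its closure the success probabilities are smooth, lie in $(0,1)$, and have nonzero derivatives.

For $a\in A_j$, define
$$Q_{ja}(x)=E\max_{b\in A_j}\big[\{m_b'(\theta_j)-m_a'(\theta_j)\}(x+Z)\big],\qquad 
\beta_j(x)=\min_{a\in A_j}\frac{Q_{ja}(x)}{J_a(\theta_j)},$$
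and put
$$B=\sum_j\pi(\theta_j)\int_{-\infty}^\infty\beta_j(x)\,dx. \tag{2.2.1}$$

The function $\beta_j$ is Lipschitz. For large positive $x$ the minimum is attained by the source of greatest slope, and for large negative $x$ by the source of least slope. Hence $\beta_j$ has monotone tails with Gaussian decay. It is therefore bounded, integrable, and of bounded variation.

### 2.3. The Ratio Rule and the Information Scale

Let $\mathcal F_t$ be generated by the first $t$ observations and by all the randomization the strategy uses. The next source $a_{t+1}$ is then $\mathcal F_t$-measurable. A strategy for a finite horizon is continued arbitrarily beyond it. Write
$$\hat r_{a,t}=E[r_a(\theta)\mid\mathcal F_t],\qquad \hat J_{a,t}=E[J_a(\theta)\mid\mathcal F_t].$$
The Bayes regret of a strategy $s$ is $R_n(s)=E\sum_{t<n}\hat r_{a_{t+1},t}$. Its infimum over strategies is $R_n^*$.

**Definition 2.3.1:** The *price of information* is
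$$\lambda_t=\min_a \frac{\hat r_{a,t}}{\hat J_{a,t}}.$$
The *ratio rule* always samples a source that attains this minimum.

**Definition 2.3.2:** The *overpayment* of a strategy $s$ is
$$W_n(s)=E\sum_{t<n}\big(\hat r_{a_{t+1},t}-\lambda_t\hat J_{a_{t+1},t}\big).$$

Every term of this sum is nonnegative, and every term vanishes for the ratio rule.

Set $K_0=0$ and $K_{t+1}=K_t+\hat J_{a_{t+1},t}$. For $K\ge0$, let $\tau(K)$ be the $t$ for which $K_t\le K<K_{t+1}$. Since $K_{t+1}$ is $\mathcal F_t$-measurable, $\tau(K)$ is a stopping time. It satisfies $K/\overline J-1<\tau(K)\le K/\underline J$. The definitions give
$$R_n(s)-W_n(s)=E\int_0^{K_n}\lambda_{\tau(K)}\,dK,\qquad n\underline J\le K_n\le n\overline J. \tag{2.3.1}$$

### 2.4. The Expected Price of Information

We use the martingale central limit bound of Heyde and Brown (1970), in the form given by Haeusler (1988, Theorem 1). If $S$ is a finite sum of martingale differences $X_t$, and $U$ is the sum of their conditional variances, then
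$$\sup_x|P(S\le x)-\Phi(x)|\le C\Big(\sum_t EX_t^4+E(U-1)^2\Big)^{1/5}. \tag{2.4.1}$$

The following lemma shows that no strategy can alter the expected price, except by an integrable amount.

**Lemma 2.4.1:** For every strategy and every $K\ge1$,
$$\Big|E\lambda_{\tau(K)}-\frac BK\Big|\le CK^{-1.1}.$$

**Proof:** Write $\tau=\tau(K)$. Since
$$E\lambda_\tau\le Er_1(\theta)/\underline J\qquad\text{for all }K\ge0, \tag{2.4.2}$$
we may take $K$ large. Call a quantity *negligible* if it is $O(K^{-p})$ for every $p$, uniformly over strategies.

*Step 1: concentration of the posterior.* Regard the observations from each source as the successive terms of a sequence drawn in advance. Evaluate the four variables in iii) at the true $\theta$ and center them. Let $G$ be the event that, for every source, all their partial sums of at most $K/\underline J$ terms are at most $K^{.55}$ in absolute value. By the inequalities of Doob and Marcinkiewicz–Zygmund, $\sup_\theta P_\theta(G^c)$ is negligible.

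Let $G^*$ be the part of $G$ on which
$$E[(1+|\theta|)1_{G^c}\mid\mathcal F_t]\le K^{-2}\quad\text{for all }t.$$
By Doob's maximal inequality, the complement of $G^*$ has negligible probability under the joint law of $\theta$ and the observations.

For $1\le t\le K/\underline J$, let $D_t$ be the set of $\tilde\theta$ with the following property: for every $a$, the sum of $T_a-e_a(\tilde\theta)$ over the observations taken from $a$ by time $t$ is at most $K^{.55}$ in absolute value. This set is determined by $\mathcal F_t$, and it contains $\theta$ on $G$. Some source has been sampled at least $t/k$ times, so ii) bounds the diameter of $D_t$ by $CK^{.55}/t$. If $\pi_t$ denotes the posterior density, it follows that on $G^*$
$$\int_{|\tilde\theta-\theta|>CK^{.55}/t}(1+|\tilde\theta|)\,\pi_t(\tilde\theta)\,d\tilde\theta\le K^{-2}. \tag{2.4.3}$$

*Step 2: the score at time $\tau$.* Since $J_a$ is bounded and Lipschitz, (2.4.3) gives $|\hat J_{a,t}-J_a(\theta)|\le CK^{.55}/t$ on $G^*$. Summing over $t$,
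$$U:=\frac1K\sum_{t=1}^{\tau}J_{a_t}(\theta)=1+O(K^{-.45}\log K)\quad\text{on }G^*. \tag{2.4.4}$$
Also $U\le C$ everywhere.

Under $P_\theta$, the normalized score
$$S=K^{-1/2}\sum_{t=1}^\tau\ell'_{a_t}(y_t\mid\theta)$$
is a sum of at most $K/\underline J$ martingale differences. Their conditional variances add to $U$, and their fourth moments add to $O(1/K)$. By (2.4.1),
$$d(\theta):=\sup_x|P_\theta(S\le x)-\Phi(x)|\le CK^{-.17}+C\{1-P_\theta(G^*)\}^{1/5}. \tag{2.4.5}$$
By Jensen's inequality, the prior integral of the last term is negligible.

*Step 3: the price on $G^*$.* Put $w=C_1K^{-.45}$, with $C_1$ so large that $w$ exceeds the radius in (2.4.3) at $t=\tau$.

Suppose that $\theta$ is farther than $w$ from every tie point. Then one source is best at every parameter within $w$ of $\theta$. Since $r_a(\tilde\theta)\le C(1+|\tilde\theta|)$, (2.4.3) gives $\lambda_\tau\le CK^{-2}$.

Suppose instead that $\theta=\theta_j+u/\sqrt K$ with $|u|\le C_1K^{.05}$. Write $\tilde\theta=\theta+v/\sqrt K$, and consider the window $|v|\le(C_1+k+1)K^{.05}$. By Taylor's theorem, the definition of $G$, and (2.4.4), the log likelihood ratio of $\tilde\theta$ to $\theta$ on this window is
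$$vS-v^2/2+O(K^{-.3}).$$
The prior density varies over the window by a factor $1+O(K^{-.45})$.

The posterior mass outside the window is controlled by (2.4.3). The $N(S,1)$ mass outside it is negligible, because $|S|\le kK^{.05}$. Hence the posterior density of $v$ on the window is $\phi(v-S)\{1+O(K^{-.3})\}$.

For $a\in A_j$ we have, on the window,
$$\sqrt K\,r_a(\tilde\theta)=\max_{b\in A_j}\big[\{m_b'(\theta_j)-m_a'(\theta_j)\}(u+v)\big]+O(K^{-.4}),$$
and the right side is $O(K^{.05})$. Therefore
$$\sqrt K\,\hat r_{a,\tau}=Q_{ja}(u+S)+O(K^{-.25}),\qquad \hat J_{a,\tau}=J_a(\theta_j)+O(K^{-.45}). \tag{2.4.6}$$
A source outside $A_j$ has $\hat r_{a,\tau}\ge c$, so it does not attain the minimum. Thus
$$\sqrt K\,\lambda_\tau=\beta_j(u+S)+O(K^{-.25}).$$

*Step 4: integration.* The prior has finite variance, so $E\lambda_\tau^2\le C$. By the Cauchy–Schwarz inequality, the complement of $G^*$ contributes a negligible amount to $E\lambda_\tau$. Since $\beta_j$ has bounded variation,
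$$E_\theta\beta_j(u+S)=E\beta_j(u+Z)+O(d(\theta)).$$
Integrate over the intervals $|\theta-\theta_j|\le w$, which have prior mass $O(K^{-.45})$, and use (2.4.5). This yields
$$E\lambda_\tau=\frac1K\sum_j\int_{|u|\le C_1K^{.05}}\pi\Big(\theta_j+\frac u{\sqrt K}\Big)E\beta_j(u+Z)\,du+O(K^{-1.12}).$$
By v) and the Gaussian decay of $\beta_j$, the $j$th integral is $\pi(\theta_j)\int\beta_j+O(K^{-.45})$.

Q.E.D.

### 2.5. The Bayes Regret and the Myopic Rule

We can now prove the main result of the chapter.

**Theorem 2.5.1:** Under assumptions i)–v), there is a constant $C$ such that, for every strategy $s$ and every $n\ge1$,
$$|R_n(s)-B\log n-W_n(s)|\le C.$$
Consequently,

i) $R_n^*=B\log n+O(1)$;

ii) the regret of the ratio rule is at most $R_n^*+2C$ for every $n$; and

iii) a sequence of strategies $s_n$ satisfies $R_n(s_n)=R_n^*+O(1)$ if and only if $W_n(s_n)$ is bounded.

**Proof:** The price is nonnegative. By (2.3.1), $R_n(s)-W_n(s)$ therefore lies between the integrals of $E\lambda_{\tau(K)}$ over $[0,n\underline J]$ and over $[0,n\overline J]$. By (2.4.2) and Lemma 2.4.1, both integrals are $B\log n+O(1)$, uniformly in $s$. The three consequences follow because $W_n\ge0$, with equality for the ratio rule.

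Q.E.D.

The constant simplifies when exactly two sources tie at $\theta_j$. Let $g_j>0$ be the difference of their slopes. Let $J_j^R$ and $J_j^L$ be the informations at $\theta_j$ of the sources that are best to the right and to the left. Define
$$M_j(z)=\frac{E(Z-z)_-^2}{J_j^R}+\frac{E(Z-z)_+^2}{J_j^L}.$$

**Theorem 2.5.2:** Assume i)–v), and suppose that exactly two sources tie at each tie point. Then

i) $B=\frac12\sum_j\pi(\theta_j)\,g_j\min_zM_j(z)$;

ii) the myopic rule has regret $\frac12\sum_j\pi(\theta_j)\,g_jM_j(0)\log n+O(1)$; and

iii) the myopic rule has regret $R_n^*+O(1)$ if and only if $J_j^R=J_j^L$ for every $j$.

**Proof of i:** The function $\beta_j$ is the smaller of the decreasing function $g_jE(x+Z)_-/J_j^R$ and the increasing function $g_jE(x+Z)_+/J_j^L$. Integrating the first over $x>-z$ and the second over $x<-z$ gives $g_jM_j(z)/2$. This is least when $-z$ is their crossing point, and it then equals $\int\beta_j$.

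**Proof of ii:** Let $\tilde\lambda_t=\hat r_{a_{t+1},t}/\hat J_{a_{t+1},t}$ for the myopic rule. Its regret is $E\int_0^{K_n}\tilde\lambda_{\tau(K)}\,dK$, and $\tilde\lambda_t\le(\overline J/\underline J)\lambda_t$. So the events discarded in the proof of Lemma 2.4.1 may be discarded again.

Near $\theta_j$, the two functions $Q_{ja}(x)$ differ by $g_jx$. By (2.4.6), the myopic rule follows the sign of $u+S$ unless $|u+S|\le K^{-.2}$. This exception has $P_\theta$-probability at most $K^{-.2}+2d(\theta)$, and $\sqrt K\tilde\lambda_\tau$ is bounded on $G^*$.

Step 4 therefore applies with $\beta_j$ replaced by the function equal to $g_jE(x+Z)_-/J_j^R$ for $x>0$ and to $g_jE(x+Z)_+/J_j^L$ for $x\le0$. This function has bounded variation and Gaussian decay, and its integral is $g_jM_j(0)/2$. Now integrate over $K$ as in Theorem 2.5.1.

**Proof of iii:** The function $M_j$ is strictly convex, and $M_j'(0)=2\phi(0)(1/J_j^R-1/J_j^L)$.

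Q.E.D.

Thus, when ties occur in pairs, equal information is exactly the condition under which the conclusion of Feldman and Fahrenholtz survives up to a bounded term.

The loss can otherwise be large. Suppose there is one tie point and $J^R/J^L=q\ge1$. Take $z=\sqrt{2\log q}$, and use $E(Z-z)_-^2\le1+z^2$ and $E(Z-z)_+^2\le\frac12e^{-z^2/2}$. The myopic regret is then seen to be asymptotically at least $q/(3+4\log q)$ times the optimal regret.

### 2.6. Normal Sources with an Arbitrary Prior

For normal sources the change of time is exact. This gives a bound that needs no smoothness of the prior or the payoffs.

**Theorem 2.6.1:** Suppose that each source is normal with known variance and a nonconstant mean affine in $\theta$. Let the prior be arbitrary and the payoffs integrable. Then the regret of the ratio rule at horizon $n$ is at most $R^*_{n'}+\overline J\lambda_0$, where $n'=\lceil n\overline J/\underline J\rceil$.

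**Proof:** Each $J_a$ is constant. Sampling source $a$ is equivalent to reading the next increment, of duration $J_a$, of one Wiener process with drift $\theta$. Let $\Lambda_K$ be the price computed from the path of this process up to time $K$. By sufficiency, $\lambda_t=\Lambda_{K_t}$. As a minimum of martingales, $\Lambda_K$ is a supermartingale, and its law does not depend on the strategy.

The source in use at time $K$ was chosen at the stopping time $K_{\tau(K)}$, which lies in $[(K-\overline J)_+,K]$. Optional sampling gives
$$E\Lambda_K\le E\lambda_{\tau(K)}\le E\Lambda_{(K-\overline J)_+}.$$
By (2.3.1), $R^*_{n'}\ge\int_0^{n\overline J}E\Lambda_K\,dK$. The regret of the ratio rule at horizon $n$ is at most this integral plus $\overline J\lambda_0$.

Q.E.D.

## 3. SINGULAR NORMAL PRIOR WITH UNEQUAL VARIANCES

### 3.1. Background

We now study the exactly optimal strategy in the model of Fahrenholtz (1982, Chapter 3). Assume that

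i) source X gives $N(\theta,1/J_1)$ observations;

ii) source Y gives $N(-\theta,1/J_2)$ observations, where $J_1>J_2>0$ are known; and

iii) $\theta\sim N(\mu,1/I)$.

We maximize the expected sum of the observations. Fahrenholtz minimizes it, which reverses the sign of $\mu$. Constants in this chapter depend only on $J_1$ and $J_2$.

For $q\ge1$, let $z(q)$ be the unique solution of
$$q\,E(Z-z)_+=E(Z-z)_-,$$
and from now on write $z=z(J_1/J_2)$. The ratio rule samples X when $\mu>-z/\sqrt I$ and Y when $\mu<-z/\sqrt I$.

Section 3.2 shows that the optimal boundary is monotone in the horizon. Section 3.3 derives an exact identity that links it to the ratio rule. Sections 3.4 and 3.5 supply two lemmas, and section 3.6 locates the boundary.

### 3.2. The Source-differential Function

For $u\ge0$, define
$$\sigma(I,u)^2=\frac1I-\frac1{I+u},\qquad P_uf(\mu,I)=Ef\big(\mu+\sigma(I,u)Z,\;I+u\big).$$
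Thus $P_u$ averages over the posteriors that result from $u$ further units of information, and $P_uP_v=P_{u+v}$.

Let $h(\mu,I)=E|\theta|$. Then $P_u\mu=\mu$ and $P_uh=h$. Also, $P_u|\mu|$ increases strictly to $h$ as $u\to\infty$, with
$$0\le h-P_u|\mu|\le I^{-1/2}-\sigma(I,u)\le\frac{\sqrt I}{I+u}. \tag{3.2.1}$$

The optimal expected sums satisfy $V^0=0$ and
$$V_x^n=\mu+P_{J_1}V^{n-1},\qquad V_y^n=-\mu+P_{J_2}V^{n-1},\qquad V^n=\max(V_x^n,V_y^n).$$
The source-differential function is $\Delta^n=V_x^n-V_y^n$. Substitute $V^n=V_y^n+\Delta_+^n$ in $V_x^{n+1}$, and $V^n=V_x^n+\Delta_-^n$ in $V_y^{n+1}$. This gives the recursion of Feldman and Fahrenholtz,
$$\Delta^1=2\mu,\qquad \Delta^{n+1}=P_{J_1}\Delta_+^n-P_{J_2}\Delta_-^n. \tag{3.2.2}$$

By induction, $\Delta^n$ is continuous and increases strictly in $\mu$ from $-\infty$ to $\infty$ (compare Fahrenholtz, Theorem 3.3.3). Let $\mu^n(I)$ be its root. With $n$ observations remaining, an optimal strategy is to

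i) sample X if $\mu>\mu^n(I)$;

ii) sample Y if $\mu<\mu^n(I)$; and

iii) sample either source at equality.

Put $H^n=V^n-V^{n-1}$. The definitions give
$$\begin{aligned}(P_{J_1}-1)V^{n-1}&=H^n-\mu-\Delta_-^n,\\ (P_{J_2}-1)V^{n-1}&=H^n+\mu-\Delta_+^n.\end{aligned} \tag{3.2.3}$$

**Lemma 3.2.1:**

i) $P_uV^n\ge V^n$;

ii) $P_{(n-1)J_2}|\mu|\le H^n\le P_{(n-1)J_1}|\mu|$;

iii) $|\Delta^n|\le2h$.

**Proof:** For i), induction gives $P_uV^n\ge\mu+P_{J_1}P_uV^{n-1}\ge V_x^n$, and likewise $P_uV^n\ge V_y^n$.

For ii), note that $H^1=|\mu|$. As a difference of two maxima, $H^{n+1}$ lies between $P_{J_1}H^n$ and $P_{J_2}H^n$. The claim follows by induction, since $P_u|\mu|$ increases in $u$.

For iii), the left sides of (3.2.3) are nonnegative by i), while $H^n\le h$ and $|\mu|\le h$.

Q.E.D.

**Theorem 3.2.2:** Let $m=\lceil J_1/J_2\rceil$. For every $I>0$,
$$0=\mu^1(I)>\mu^2(I)>\mu^3(I)>\cdots\ge-\frac{z(m)}{\sqrt I}.$$

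**Proof:** We have $\Delta^2-\Delta^1=P_{J_1}|\mu|-P_{J_2}|\mu|>0$. The recursion (3.2.2) preserves strict pointwise order. Hence $\Delta^{n+1}>\Delta^n$ for all $n$, and the roots decrease.

Suppose that X is optimal at $(\mu,I)$ for some horizon. It is then optimal for every larger horizon $n$. By (3.2.3) and Lemma 3.2.1,
$$\begin{aligned}H^n-\mu=(P_{J_1}-1)V^{n-1}&\le(P_{mJ_2}-1)V^{n-1}\\&=\sum_{i=0}^{m-1}P_{iJ_2}(P_{J_2}-1)V^{n-1}\le m(h+\mu).\end{aligned}$$
Letting $n\to\infty$ gives $h-\mu\le m(h+\mu)$. This says $E\theta_-\le mE\theta_+$, which is equivalent to $\mu\ge-z(m)/\sqrt I$.

Q.E.D.

### 3.3. An Identity for $\Delta^n(\cdot)$

The recursion (3.2.2) connects different horizons. The next identity involves $\Delta^n$ at one horizon only, and its right side is known up to the bounds of Lemma 3.2.1.

**Theorem 3.3.1:** For every $n\ge1$,
$$\int_0^{J_1}P_u\Delta_+^n\,du-\int_0^{J_2}P_u\Delta_-^n\,du=(J_1+J_2)\mu+\int_{J_2}^{J_1}P_uH^n\,du. \tag{3.3.1}$$

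**Proof:** Put $\mathcal A_i=\int_0^{J_i}P_u\,du$. By the semigroup property,
$$\mathcal A_2(P_{J_1}-1)=\int_0^{J_1+J_2}P_u\,du-\mathcal A_1-\mathcal A_2=\mathcal A_1(P_{J_2}-1).$$
Apply the outer expressions to $V^{n-1}$. Then use (3.2.3) and $\mathcal A_i\mu=J_i\mu$.

Q.E.D.

For $0<w\le\infty$, with $\sigma(I,\infty)=I^{-1/2}$, let
$$g_w(\mu)=(J_1+J_2)\mu+(J_1-J_2)E|\mu+\sigma(I,w)Z|.$$
This function has slope between $2J_2$ and $2J_1$, and it vanishes at $-z\,\sigma(I,w)$. By Lemma 3.2.1 ii), the right side of (3.3.1) lies between $g_{nJ_2}(\mu)$ and $g_{nJ_1}(\mu)$.

### 3.4. Dependence on the Prior Information

The left side of (3.3.1) involves all informations between $I$ and $I+J_1$. The following lemma shows that $\Delta^n$ changes little over this range, however large $n$ is.

**Lemma 3.4.1:** There are numbers $\varepsilon_I$, tending to zero as $I\to\infty$, with the following property. For large $I$, all $n$, $0\le u\le J_1$, and $|\mu|\le I^{-1/3}$,
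$$c_1\Delta^n\Big(\mu-\frac{\varepsilon_I}I,I\Big)-\frac{\varepsilon_I}I\;\le\;\Delta^n(\mu,I+u)\;\le\; c_2\Delta^n\Big(\mu+\frac{\varepsilon_I}I,I\Big)+\frac{\varepsilon_I}I,$$
for some $c_1,c_2\in[1-\varepsilon_I,1+\varepsilon_I]$.

**Proof:** Let $\xi$ be any finite measure with a finite first moment. Let $R_x[\xi]$ and $R_y[\xi]$ be the least $\xi$-integrated regrets over $n$ trials among strategies starting with X and with Y. Put $\Delta^n[\xi]=R_y[\xi]-R_x[\xi]$. This is positively homogeneous in $\xi$, and it agrees with the earlier definition for normal priors.

The derivation of (3.2.2) holds for any prior. It gives $\Delta^1[\xi]=2\int\theta\,d\xi$ and
$$\Delta^{n+1}[\xi]=\int\Delta^n[f_X(x\mid\cdot)\xi]_+\,dx-\int\Delta^n[f_Y(y\mid\cdot)\xi]_-\,dy.$$
By induction,
$$\xi\le\xi'\text{ on }(0,\infty)\ \text{ and }\ \xi\ge\xi'\text{ on }(-\infty,0)\quad\Longrightarrow\quad\Delta^n[\xi]\le\Delta^n[\xi']. \tag{3.4.1}$$

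Take $\xi=N(\mu,1/(I+u))$, $b=I^{-1/4}$, and $\xi'=e^{b\theta+u\theta^2/2}\xi$. Completing the square shows that
$$\xi'=c_2\,N(\mu',1/I),\qquad \mu'=\mu+(u\mu+b)/I,$$
where $c_2\to1$ and $I(\mu'-\mu)\to0$ uniformly.

Let $\eta$ be the restriction of $\xi'$ to $\theta<-2b/J_1$. Then (3.4.1) gives $\Delta^n[\xi+\eta]\le\Delta^n[\xi']$. Let $r(\theta)$ be the regret at $\theta$ of the strategy that starts with X and continues optimally for $\xi$. Since
$$R_y[\xi+\eta]\ge R_y[\xi],\qquad R_x[\xi+\eta]\le R_x[\xi]+\int r\,d\eta,$$
we obtain
$$\Delta^n(\mu,I+u)\le c_2\Delta^n(\mu',I)+\int r\,d\eta. \tag{3.4.2}$$

It remains to bound the last term. After $t$ observations of total information $K_t\in[tJ_2,tJ_1]$, the posterior parameters satisfy
$$I_t=I+u+K_t,\qquad I_t\mu_t=(I+u)\mu+\theta K_t+N_t.$$
Under $P_\theta$, $N_t$ is a martingale with conditionally normal increments of variance at most $J_1$. By Theorem 3.2.2, the strategy follows the sign of $\mu_t$ whenever $t\ge1$ and $|I_t\mu_t|>z(m)\sqrt{I_t}$.

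If $|\theta|\ge2b/J_1$ and $t\ge I$, then
$$|\theta|K_t\ge ct^{3/4},\qquad (I+u)|\mu|+z(m)\sqrt{I_t}\le Ct^{2/3}.$$
For large $I$, sampling the inferior source at such a time requires $|N_t|\ge ct^{3/4}$. This has probability at most $2e^{-c\sqrt t}$. Therefore $r(\theta)\le2|\theta|(I+C)$, whatever $n$ is. Since $|\mu'|=o(b)$, a normal tail bound gives $\int r\,d\eta\le CIe^{-c\sqrt I}$.

Now (3.4.2) and the monotonicity of $\Delta^n$ in $\mu$ prove the upper bound. For the lower bound, replace $b$ by $-b$ in the definition of $\xi'$, restrict $\eta$ to $\theta>2I^{-1/4}/J_1$, and use the strategy that starts with Y.

Q.E.D.

### 3.5. The Limiting Equation

Near the root, (3.3.1) becomes a Wiener–Hopf equation. Let $\phi_u$ be the $N(0,u)$ density, and put $\chi_i=\int_0^{J_i}\phi_u\,du$.

We need some classical facts about the first ascending ladder height $L$ of the standard normal random walk (Feller 1971, Chapters XII and XVIII; Chernoff 1965; Siegmund 1985, Chapter X). The variable $L$ has a density and all exponential moments, and
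$$(1-Ee^{-pL})(1-Ee^{pL})=1-e^{p^2/2},\qquad EL=\frac1{\sqrt2},\qquad \frac{EL^2}{2EL}=\rho. \tag{3.5.1}$$

**Lemma 3.5.1:** Let $f$ be nondecreasing with at most linear growth, nonnegative on $(0,\infty)$, and nonpositive on $(-\infty,0)$. Suppose that, for some $\kappa>0$ and some real $s$,
$$(\chi_1*f_+)(x)-(\chi_2*f_-)(x)=\kappa(x+s)\quad\text{for all }x. \tag{3.5.2}$$
Then $s=\rho(\sqrt{J_1}-\sqrt{J_2})$.

**Proof:** We first show that $f$ is Lipschitz. One differentiation of (3.5.2) gives
$$\chi_1*df_++\chi_2*d(-f_-)=\kappa.$$
Both measures are nonnegative, so their masses on unit intervals are uniformly bounded. Since $\chi_i''/2=\phi_{J_i}-\delta_0$, a second differentiation gives
$$f=\phi_{J_1}*f_+-\phi_{J_2}*f_-.$$
This holds almost everywhere, and then everywhere by monotonicity. Hence $f$ is smooth, $f'$ is bounded, and $f(0)=0$.

Write $\hat e(p)=\int e^{-px}e(x)\,dx$ for the two-sided Laplace transform of a function $e$. By (3.5.2), for $x\ne0$ we may define
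$$e(x)=(\chi_1*f_+)(x)-\kappa(x+s)1_{x>0}=(\chi_2*f_-)(x)+\kappa(x+s)1_{x<0}.$$
The first form has Gaussian decay at $-\infty$, and the second has it at $+\infty$. So
$$D(p)=p^2\hat e(p)+\kappa(1+sp)$$
is entire. Transforming the two forms of $e$ gives
$$D=p^2\hat\chi_1\hat f_+\ \ (\operatorname{Re}p>0),\qquad D=p^2\hat\chi_2\hat f_-\ \ (\operatorname{Re}p<0).$$

Define the entire functions
$$\omega(p)=\frac{1-Ee^{-pL}}{p\,EL},\qquad \omega_i(p)=\omega(\sqrt{J_i}\,p).$$
By (3.5.1),
$$\hat\chi_i(p)=\frac{2(e^{J_ip^2/2}-1)}{p^2}=J_i\,\omega_i(p)\,\omega_i(-p).$$
Because $L$ has a density, $|Ee^{-pL}|<1$ for $\operatorname{Re}p\ge0$ and $p\ne0$. It also tends to zero as $p\to\infty$ in this half-plane. Hence $\omega$ has no zeros there, and both $\omega_1/\omega_2$ and its reciprocal are bounded there.

Now consider the meromorphic function
$$\Psi(p)=\frac{D(p)}{\omega_1(-p)\,\omega_2(p)}=
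\begin{cases}J_1\,p^2\hat f_+(p)\,\omega_1(p)/\omega_2(p),&\operatorname{Re}p>0,\\[2pt] J_2\,p^2\hat f_-(p)\,\omega_2(-p)/\omega_1(-p),&\operatorname{Re}p<0.\end{cases}$$
It has no poles in either open half-plane, and its denominator does not vanish on the imaginary axis. So $\Psi$ is entire.

Since $f(0)=0$ and $f'$ is bounded, integration by parts gives $|\Psi(p)|\le C_f|p|/|\operatorname{Re}p|$ for some constant $C_f$. It follows that $|(1+p^2/R^2)\Psi(p)|\le2C_f$ on the circle $|p|=R$. By the maximum principle, the same holds inside the circle. Letting $R\to\infty$ shows that $\Psi$ is bounded, and hence constant.

Finally, $\omega(p)=1-\rho p+O(p^2)$, so
$$\Psi(p)=\kappa\big[1+\{s-\rho(\sqrt{J_1}-\sqrt{J_2})\}p+O(p^2)\big].$$
The coefficient of $p$ must vanish.

Q.E.D.

### 3.6. The Root of $\Delta^n(\cdot)$

**Theorem 3.6.1:** Fix $J_1>J_2>0$.

i) For all sufficiently large $I$ and all $n\ge1$,
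$$z\,\sigma(I,nJ_2)-\frac{C\sqrt{\log I}}I\;\le\;-\mu^n(I)\;\le\; z\,\sigma(I,nJ_1)+\frac{C\sqrt{\log I}}I.$$

ii) If $I\to\infty$ and $n/I^{3/2}\to\infty$, then
$$\mu^n(I)=-\frac z{\sqrt I}+\rho\,\frac{\sqrt{J_1}-\sqrt{J_2}}I+o\Big(\frac1I\Big).$$

**Proof:** We begin with estimates used in both parts. Put
$$F_u(x)=I\,\Delta^n\big(\mu^n(I)+x/I,\;I+u\big),\qquad F=F_0.$$
Then $F$ is increasing and $F(0)=0$. Lemma 3.2.1 iii) and Theorem 3.2.2 give
$$|F_u(x)|\le C(\sqrt I+|x|). \tag{3.6.1}$$
In particular,
$$M:=1+\sup_x\frac{|F(x)|}{1+|x|}\le C\sqrt I.$$
For $|x|\le2I^{.6}$ and $0\le u\le J_1$, Lemma 3.4.1 gives
$$c_1F(x-\varepsilon_I)-\varepsilon_I\le F_u(x)\le c_2F(x+\varepsilon_I)+\varepsilon_I. \tag{3.6.2}$$

Let $\sigma_u=I\sigma(I,u)$, so that $\sigma_u^2=uI/(I+u)\le J_1$. Define
$$T_1(x)=\int_0^{J_1}E[F_u(x+\sigma_uZ)_+]\,du,\qquad T_2(x)=\int_0^{J_2}E[F_u(x+\sigma_uZ)_-]\,du.$$
Theorem 3.3.1 and the remark following it show that
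$$I\,g_{nJ_2}\Big(\mu^n(I)+\frac xI\Big)\le T_1(x)-T_2(x)\le I\,g_{nJ_1}\Big(\mu^n(I)+\frac xI\Big). \tag{3.6.3}$$

When $|x|\le I^{.6}$, (3.6.1) shows that arguments outside $[-2I^{.6},2I^{.6}]$ contribute $o(1)$ to $T_1(x)$ and $T_2(x)$. For arguments $y$ inside that interval, (3.6.2) gives
$$F_u(y)_+\le2M(2+|y|)1_{y>-1}+\varepsilon_I,\qquad F_u(y)_-\le2M(2+|y|)1_{y<1}+\varepsilon_I.$$
Hence, for large $I$,
$$T_1(-x)+T_2(x)\le1+CMe^{-cx^2},\qquad 0\le x\le I^{.6}. \tag{3.6.4}$$
Using (3.6.2) and the monotonicity of $F$, and keeping only $0\le Z\le1$ in $T_1$ and $-1\le Z\le0$ in $T_2$, we also get
$$T_1(x+1)\ge cF(x)-1,\qquad T_2(-x-1)\ge c|F(-x)|-1,\qquad 0\le x\le I^{.6}. \tag{3.6.5}$$

**Proof of i:** Let $x$ be a large constant multiple of $\sqrt{\log I}$, so that the right side of (3.6.4) is at most 2. Then (3.6.3) gives
$$I\,g_{nJ_2}(\mu^n(I)-x/I)\le2,\qquad I\,g_{nJ_1}(\mu^n(I)+x/I)\ge-2.$$
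Since $g_w$ has slope at least $2J_2$ and vanishes at $-z\sigma(I,w)$, the two bounds follow.

**Proof of ii:** Put $s=I\{\mu^n(I)+z/\sqrt I\}$. By (3.2.1) and the assumption on $n$, (3.6.3) becomes
$$T_1(x)-T_2(x)=I\,g_\infty\Big(-\frac z{\sqrt I}+\frac{s+x}I\Big)+o(1), \tag{3.6.6}$$
uniformly in $x$. The main term has the sign of $s+x$, and its absolute value is between $2J_2|s+x|$ and $2J_1|s+x|$.

We first show that $s$ and $M$ stay bounded. Combining (3.6.4), (3.6.5) and (3.6.6) gives
$$|F(\pm x)|\le C\big(1+|s|+x+Me^{-cx^2}\big)$$
for $0\le x\le I^{.6}-1$. By (3.6.1), this also holds for larger $x$. Fix $x_0$ with $Ce^{-cx_0^2}\le1/2$, and use $|F(\pm x)|\le|F(\pm x_0)|$ for $x\le x_0$. We obtain
$$M\le1+C(1+|s|+x_0)+M/2,$$
so $M\le C(1+|s|)$.

Next fix $x>0$. If $s>x$, evaluate (3.6.6) at $-x$. If $s<-x$, evaluate it at $x$. In either case, (3.6.4) gives
$$2J_2(|s|-x)\le2+C(1+|s|)e^{-cx^2}.$$
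Taking $x$ to be a sufficiently large constant shows that $s$ is bounded. Hence $M$ is bounded too.

Along any sequence of pairs $(I,n)$ as in ii), Helly's theorem now provides a subsequence on which $s\to s^*$ and $F\to f$ at the continuity points of $f$. The limit $f$ has the monotonicity, growth and signs required in Lemma 3.5.1.

By (3.6.2), $F_u(y_I)\to f(y)$ whenever $y_I$ tends to a continuity point $y$. By (3.6.1) and (3.6.2), $|F_u(y)|\le C(1+|y|)$ for all $y$. Dominated convergence in (3.6.6) therefore yields
$$(\chi_1*f_+)(x)-(\chi_2*f_-)(x)=\kappa(x+s^*),\qquad \kappa=2J_1\Phi(-z)+2J_2\Phi(z).$$
Lemma 3.5.1 gives $s^*=\rho(\sqrt{J_1}-\sqrt{J_2})$. Since every subsequential limit has this value, $s$ converges to it.

Q.E.D.

Theorem 3.6.1 measures how far an apparently inferior but more informative source should be favored. When $I$ is large and the remaining horizon is much larger, X should be sampled until the posterior mean is about $z(J_1/J_2)$ posterior standard deviations below zero. The second term in ii) withdraws part of this preference, because an observation from X commits the player to a larger block of information. Both terms vanish when $J_1=J_2$, in agreement with Fahrenholtz's theorem.

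## 4. BIBLIOGRAPHY

Bolton, P. and Harris, C. 2000. Strategic experimentation: the undiscounted case. Pp. 53–68 in P. J. Hammond and G. D. Myles, eds., *Incentives, Organization, and Public Economics*. Oxford University Press.

Chen, Z., Lin, Y. and Zhang, J. 2022. A confirmation of a conjecture on the Feldman's two-armed bandit problem. arXiv:2206.00821.

Chernoff, H. 1965. Sequential tests for the mean of a normal distribution IV (discrete case). *Ann. Math. Statist.* 36: 55–68.

Fahrenholtz, S. K. 1982. Normal Bayesian two-armed bandits. Ph.D. dissertation, Iowa State University.

Feldman, D. 1962. Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* 33: 847–856.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Haeusler, E. 1988. On the rate of convergence in the central limit theorem for martingales with discrete and continuous time. *Ann. Probab.* 16: 275–299.

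Heyde, C. C. and Brown, B. M. 1970. On the departure from normality of a certain class of martingales. *Ann. Math. Statist.* 41: 2161–2165.

Keener, R. 1985. Further contributions to the "two-armed bandit" problem. *Ann. Statist.* 13: 418–422.

Keller, G. and Rady, S. 2020. Undiscounted bandit games. *Games Econom. Behav.* 124: 43–61.

Kelley, T. A. 1974. A note on the Bernoulli two-armed bandit problem. *Ann. Statist.* 2: 1056–1062.

Kobzar, V. A. and Kohn, R. V. 2022. A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767.

Lai, T. L. 1987. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.* 15: 1091–1114.

Lattimore, T. and Munos, R. 2014. Bounded regret for finite-armed structured bandits. *Advances in Neural Information Processing Systems* 27.

Mersereau, A. J., Rusmevichientong, P. and Tsitsiklis, J. N. 2009. A structured multiarmed bandit problem and the greedy policy. *IEEE Trans. Automat. Control* 54: 2787–2802.

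Russo, D. and Van Roy, B. 2018. Learning to optimize via information-directed sampling. *Oper. Res.* 66: 230–252.

Siegmund, D. 1985. *Sequential Analysis: Tests and Confidence Intervals*. Springer.
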